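# A Nearly Tight Lower Bound for Randomized Black-Box Newton Methods on Regularized Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear systems are needed to solve a monotone semidefinite complementarity problem of order $n$ with Tikhonov parameter $\varepsilon$. A method may be randomized and may do unlimited other computation. It sees the data operator only through products and through Newton systems with self-adjoint scalings of its choice, solved with relative error $\delta$. We prove that every such method needs at least a constant times $\min\{\sqrt n,\varepsilon^{-1/2}\}/\ln^7(n/\delta)$ queries to halve the initial objective gap, already for a self-adjoint operator of norm one. For inverse polynomial $\varepsilon$ and sufficiently small inverse polynomial $\delta$, this matches the better of the interior point and accelerated gradient bounds up to logarithmic factors. We also prove a lower bound of order $\sqrt n/\ln^7(n/\delta)$ for linear semidefinite programming, in the corresponding black-box model with normal equations regularized at relative level $\delta$.

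**Key Words.** Semidefinite complementarity problem, Regularization, Newton method, Interior point method, Oracle complexity.

**AMS Classification.** 90C33, 90C22, 90C60.

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric matrices of order $n$. This paper concerns the cost of solving the semidefinite complementarity problem

$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0 \tag{1.1}$$

by Newton-type methods. Its restriction to diagonal matrices is the nonlinear complementarity problem.

For the latter problem Sun [18], building on Facchinei and Kanzow [11], showed that Tikhonov regularization leads to a globally convergent method that solves one linear system per iteration and tolerates singular Jacobians. The linear system is also the unit of work in smoothing methods [7], semismooth Newton methods [21] and interior point methods [12], [15] for semidefinite problems. It is therefore natural to ask how many such systems are necessary.

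Consider the simplest regularized problem,

$$F(X)=M(X-I)-Q,\qquad M=M^*,\qquad \varepsilon I\preceq M\preceq I,\qquad \|Q\|=1 .$$

Then (1.1) is the optimality condition of

$$\min_{X\succeq0}\ \Phi(X):=\tfrac12\langle X-I,M(X-I)\rangle-\langle Q,X-I\rangle . \tag{1.2}$$

Without the constraint, one linear system solves (1.2). With it, there are two classical bounds, up to logarithms. Interior point methods use $\sqrt n$ systems [15]. Accelerated projected gradient methods use $\varepsilon^{-1/2}$ products with $M$ and no systems at all [5].

We prove that the smaller of these bounds is optimal up to logarithmic factors, among all randomized methods that access $M$ through products and inexactly solved Newton systems with self-adjoint scalings (Theorem 6.1). No path, neighborhood, barrier or merit function is prescribed. The same construction shows that $\sqrt n$ is nearly optimal for linear semidefinite programming with regularized, inexactly solved normal equations (Theorem 6.2). The relative error enters only through its logarithm. Exact solves, and methods that read the entries of the data, are not covered.

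Earlier lower bounds of two kinds are closest to this work.

- The first kind concerns the geometry of interior point trajectories in linear programming. Todd and Ye [19] obtained order $n^{1/3}$ for a class of long-step methods. Deza, Nematollahi and Terlaky [10] obtained nearly $\sqrt n$ for following the central path. Allamigeon et al. [2] excluded strong polynomiality of log-barrier methods. These results restrict the steps or the location of the iterates.
- The second kind is information based [14]. Randomized lower bounds for matrix–vector products appear in [17], [6], [9] and [16], but they do not allow a linear solve as a query. The second-order bounds of [3] rely on a Hessian that varies with the point.

We know of no earlier bound of order $\sqrt n$ for randomized methods that may solve linear systems.

Our proof borrows the chain of hidden directions from [14] and [20], the planting of a signal in a random operator from [17], and the conditional invariance used in [6] and [9]. It adds two ingredients. First, a chain of rank-one matrices is planted in two large eigenspaces of $M$. We show that a method which can compute spectral projections discovers this chain only at bounded speed. Second, the eigenvalues of $M$ are spread over logarithmically many scales. As a result, any Newton system that the method is able to pose can be solved with polylogarithmically many spectral projections.

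Section 2 defines the models and proves some estimates on the sphere. Section 3 constructs the hard problems. Section 4 bounds what spectral projections reveal, and Section 5 reduces Newton systems to spectral projections. The main theorems are in Section 6, and Section 7 concludes.

We use the trace inner product on $\mathcal S$. The symbol $\|\cdot\|$ denotes its norm and also the induced norm of an operator on $\mathcal S$, while $\|\cdot\|_{\rm op}$ is the spectral norm of an $n\times n$ matrix. The subspace of traceless matrices is $\mathcal H$, and $N:=\dim\mathcal H$. The orthogonal projection onto a subspace $U$ is $P_U$, and $U\ominus V:=U\cap V^\perp$. The letters $c,C$ denote positive absolute constants that may change between occurrences. In all proofs $n$ exceeds a sufficiently large absolute constant.

## 2. Some Preliminaries

Fix $\delta\in(0,\frac12]$. A *$\delta$-answer* to a linear system in $d$ unknowns with solution $x$ is $x+\delta\|x\|d^{-1/2}z$, where $z$ is a fresh standard Gaussian vector. Thus the errors are random rather than adversarial.

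**Definition 2.1.** A *black-box Newton method* for (1.2) is a measurable randomized procedure that is given $Q$, makes queries adaptively, and outputs a matrix $\hat X\succeq0$. A query returns either an exact product $Mx$ or a $\delta$-answer to

$$(G+(I-G)M)x=r. \tag{2.1}$$

The method chooses $r$ and the self-adjoint operator $G$ on $\mathcal S$, subject to $0\preceq G\preceq I$.

Every system $(D+M)x=r$ with $D=D^*\succeq0$ can be written as (2.1). This includes the systems of primal barrier methods and the Nesterov–Todd and HKM directions. Semismooth and spectrally smoothed linearizations of the natural residual also have the form (2.1), with or without a further Tikhonov term.

**Definition 2.2.** Consider the linear semidefinite program

$$\max\{\langle Q,X\rangle:\ A(X-I)=0,\ X\succeq0\},\qquad \|A\|\le1 . \tag{2.2}$$

A *black-box regularization Newton method* for (2.2) is defined in the same way. Its queries return either an exact product with $A$ or $A^*$, or a $\delta$-answer to

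$$(I+AVA^*)y=r,\qquad V=V^*,\quad 0\preceq V\preceq\delta^{-1}I. \tag{2.3}$$

After scaling, (2.3) is a system of normal equations with a Tikhonov term of relative size at least $\delta$.

**Lemma 2.1.** *Let $0\preceq G\preceq I$ and $M\succ0$ be self-adjoint, and let $\omega>0$. For any $z$ put $x=\omega(\omega I+M)^{-1}z$, $y=z-x$ and $\mathcal Tz=Gx+(I-G)y$. Then*

$$\|\mathcal Tz\|^2\le\langle z,\mathcal Tz\rangle=\langle x,Gx\rangle+\langle y,(I-G)y\rangle+\langle x,y\rangle. \tag{2.4}$$

*If $\lambda I\preceq M\preceq I$, the operator in (2.1) has an inverse of norm at most $2/\lambda$.*

*Proof.* The equality follows by expansion. We have $z-2\mathcal Tz=(I-2G)(x-y)$ and $\langle x,y\rangle\ge0$. Hence $\|z-2\mathcal Tz\|\le\|z\|$, which is the inequality. For $\omega=1$ we have $y=Mx$, and (2.4) gives $\lambda\|x\|^2\le2\|x\|\|\mathcal Tz\|$. $\square$

We use two published facts.

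**(F1)** Suppose that a probability measure on the unit sphere of $\mathbb R^{d}$ has density proportional to $e^\psi$, where the spherical Hessian of $\psi$ has norm at most $d/4$ and $d$ is large. By the Bakry–Émery criterion it satisfies a logarithmic Sobolev inequality with constant $C/d$ [4]. Consequently, $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{C\,{\rm Lip}(\varphi)^2/d}$. Moreover, by [1],

$$\|\varphi-\mathbb E\varphi\|_{L^p}\le C\sqrt{p/d}\,\|\nabla\varphi\|_{L^p},\qquad p\ge2.$$

**(F2)** The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, lie between $\sqrt{d_1}-\sqrt{d_2}-t$ and $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at least $1-2e^{-t^2/2}$ [8].

Let $m\le\sqrt n$. Take unit vectors $a_1,\dots,a_m\in\mathbb R^n$ with $a_i^Ta_j=n^{-1/2}$ for $i\ne j$, and apply a common uniformly random orthogonal transformation. Put

$$f_i:=(a_ia_i^T-I/n)/\sigma,\qquad \sigma:=\sqrt{1-1/n}. \tag{2.5}$$

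The angle is chosen so that the $f_i$ are orthonormal in $\mathcal H$.

Fix $i$ and condition on all $a_j$ with $j\ne i$. Let $W$ be their orthogonal complement in $\mathbb R^n$, of dimension $n'=n-m+1$. Then

$$a_i=\bar a+\beta b,\qquad \|\bar a\|^2\le2m/n,\qquad \beta^2=1-\|\bar a\|^2,$$

where $\bar a\perp W$ is fixed and $b$ is uniform on the unit sphere of $W$. We call this conditional law the *prior* of $a_i$.

**Lemma 2.2.** *Let $J\le n^{1/4}$, and let $P$ be an orthogonal projection in $\mathcal H$ of rank at least $N/(6J)$. Under the prior, $\|Pf_i\|^2\ge c_1/J$ with probability at least $1-e^{-cn/J}$, where $c_1>0$ is absolute.*

*Proof.* The matrix $\sigma f_i$ is the sum of a constant, a term linear in $b$, and $\beta^2(bb^T-P_W/n')$. The images of these terms under $P$ are orthogonal in mean square. The covariance of $bb^T$ is $2/(n'(n'+2))$ times the projection onto the traceless matrices supported on $W$. That subspace has codimension at most $mn$ in $\mathcal H$. Thus $\mathbb E\|Pf_i\|^2\ge c/J$. The function $b\mapsto\|Pf_i\|$ is $C$-Lipschitz, so (F1) applies. $\square$

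The next lemma says that a weak tilt in a direction $Z$ produces only a second-order effect in the directions orthogonal to $Z$.

**Lemma 2.3.** *Let $Z\in\mathcal H$ satisfy $\|Z\|_{\rm op}\le\vartheta n$, where $\vartheta$ is at most a small absolute constant. Let $\pi$ be the prior reweighted by $e^{\langle Z,f_i\rangle}$. If $s\ge m$ and $U\subseteq\mathcal H$ has dimension at most $s$, then with $\pi$-probability at least $1-e^{-s}$,*

$$\|P_Uf_i\|\le C\left(\frac{\|P_UZ\|}{n^2}+\frac{\vartheta^2}{\sqrt n}+\frac sn\right). \tag{2.6}$$

*Proof.* Up to a constant, $\langle Z,f_i\rangle=b^TBb+\ell^Tb$. Here $B$ is the traceless part on $W$ of $(\beta^2/\sigma)P_WZP_W$, and

$$\|B\|_{\rm op}\le C\vartheta n,\qquad \|\ell\|\le C\sqrt{mn},\qquad \|B-(\beta^2/\sigma)Z\|\le Cn\sqrt m. \tag{2.7}$$

The last bound holds because $Z-P_WZP_W$ has rank at most $2m$ and $|{\rm tr}\,P_WZP_W|\le m\|Z\|_{\rm op}$.

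Let $\pi_0$ have density proportional to $e^{\psi}$, where $\psi=b^TBb$, and write $\mathbb E_0$ for its expectation. This measure is even and satisfies (F1). Hence $\mathbb E_0e^{\ell^Tb}\ge1$ and $\mathbb E_0e^{2\ell^Tb}\le e^{Cm}$. By the Cauchy–Schwarz inequality, every event $\mathcal B$ satisfies

$$\pi(\mathcal B)\le e^{Cm}\pi_0(\mathcal B)^{1/2}. \tag{2.8}$$

Let $V\in\mathcal S$ with $\|V\|\le1$. Applying (F1) to linear functions gives $\mathbb E_0\|Vb\|^2\le C/n$. Applying it to $\|Vb\|$ and then to $b^TVb$ gives

$$\|b^TVb-\mathbb E_0b^TVb\|_{L^p}\le Cp/n. \tag{2.9}$$

Also $\|\bar a^TVb\|_{L^p}\le C\sqrt{mp}/n$. Take $p=Cs$, use a $\frac12$-net of the unit sphere of $U$ with at most $5^s$ points, and apply (2.8). With $\pi$-probability at least $1-e^{-s}$ we obtain

$$\|P_U(f_i-\mathbb E_0f_i)\|\le Cs/n .$$

It remains to estimate the mean. Put $\Sigma=\mathbb E_0bb^T-P_W/n'$. Then $\|\sigma\mathbb E_0f_i-\beta^2\Sigma\|\le Cm/n$. If $V$ is traceless and supported on $W$, the function $\varphi=b^TVb$ has spherical Laplacian $-2n'\varphi$. Integration by parts gives $2n'\mathbb E_0\varphi=\mathbb E_0\langle\nabla\varphi,\nabla\psi\rangle$, that is,

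$$n'\langle V,\Sigma\rangle=\frac2{n'}\langle V,B\rangle+2\,{\rm tr}(VB\Sigma)-2\,\mathbb E_0\varphi\psi .$$

For $\|V\|=1$ we have $|\psi|\le\|B\|_{\rm op}$ and, by (2.9), $\mathbb E_0|\varphi|\le\|\Sigma\|+C/n$. Therefore

$$\|\Sigma-2B/n'^2\|\le C\vartheta(\|\Sigma\|+1/n).$$

Since $\|B\|\le C\vartheta n^{3/2}$ and $\vartheta$ is small, it follows that $\|\Sigma\|\le C\vartheta/\sqrt n$. Substituting back gives $\|\Sigma-2B/n'^2\|\le C(\vartheta^2/\sqrt n+1/n)$. Together with (2.7), this proves (2.6). $\square$

## 3. A Family of Hard Problems

Let $L\ge\ln n$ satisfy $L^7\le\sqrt n$, and let $J$ be an integer with $\log_2n\le J\le2L$. Put

$$\gamma=\frac{c_2}{\sqrt J},\qquad \theta=\frac{\gamma}{3\sqrt{Jn}},\qquad K=\left\lfloor\frac{c_3\sqrt n}{L^3}\right\rfloor,\qquad \Lambda=n^{10},\qquad \eta=n^{-4},$$

$$t_*=50K+1,\qquad T=2t_*,\qquad m=2T,\qquad R=m+JK .$$

The absolute constants $c_2$ and then $c_3$ are chosen sufficiently small.

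Label the matrices (2.5) as $f_t^+,f_t^-$ with $t\in\mathbb Z/T\mathbb Z$. An index $i=(t,\pm)$ is a *site* in *layer* $t$. Its *depth* is the cyclic distance from $t$ to $0$. Define

$$g_t=\frac{f_t^+-f_t^-}{\sqrt2},\quad h_t=\frac{f_t^++f_t^-}{\sqrt2},\quad p_t=\frac{h_{t-1}-g_t}{\sqrt2},\quad q_t=\frac{h_{t-1}+g_t}{\sqrt2}.$$

The $p_t$ and $q_t$ form an orthonormal basis of $\mathcal F:={\rm span}\{f_i\}$.

**Construction 3.1.**

Step 1. Draw the vectors $a_i$ as in Section 2, and put $Q=f_0^+$.

Step 2. Independently draw an orthogonal operator $\Omega$ on $\mathcal H$ with Haar density proportional to $e^{-\Lambda\|\Omega-I\|}$. Write $\tilde x=\Omega x$ for $x\in\mathcal F$. The pair $(\tilde p_t,\tilde q_t)$ is the *link* between layers $t-1$ and $t$.

Step 3. Draw an orthogonal decomposition $\mathcal H=E_1\oplus\dots\oplus E_J$, with fixed dimensions within one of $N/J$, uniformly subject to $\tilde p_t\in E_1$ and $\tilde q_t\in E_J$ for all $t$.

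Step 4. Let $\Pi_l=P_{E_l}$, $\Pi_0=P_{\mathcal H^\perp}$ and $\lambda_l=2^{1-l}$. Put

$$M=\Pi_0+\sum_{l=1}^J\lambda_l\Pi_l,\qquad A=(M-\lambda_JI)^{1/2}.$$

The small rotation $\Omega$ limits the information contained in an exact real number. By a covering argument, the Haar measure of $\{\|\Omega-I\|\le1/\Lambda\}$ is at least $(C\Lambda)^{-N^2}$. Hence

$$\mathbb P(\|\Omega-I\|>\eta)\le e^{1-\Lambda\eta}(C\Lambda)^{N^2}\le e^{-n}. \tag{3.1}$$

A good approximate solution must be correlated with the deepest layer.

**Proposition 3.1.** *Suppose that $\|\Omega-I\|\le\eta$.*

(i) *The minimum in (1.2) is at most $-n/(5T)$, and the maximum in (2.2) is at least $n/(5T)$.*

(ii) *Let $X\succeq0$ and $Y=X-I$ satisfy $|\langle f_{t_*}^+,Y\rangle|\le2\|Y\|/\sqrt n$. Then $\Phi(X)\ge-C\sqrt n$. If also $\|AY\|\le1$, then $\langle Q,X\rangle\le C\sqrt n$.*

*Proof.* (i) Put $Y^\circ=\frac{\sigma n}{2T}\sum_t\tilde q_t\in E_J$. Since $\sum_tq_t=\sum_tf_t^+$, we have

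$$I+Y^\circ\succeq(\tfrac12-\eta n)I,\qquad \langle Q,Y^\circ\rangle\ge0.49\,n/T,\qquad \|Y^\circ\|^2\le n^2/(4T).$$

Now use $AY^\circ=0$, $\lambda_J\le2/n$ and $\langle Q,I\rangle=0$.

(ii) Put $e=\|(\Pi_0+\Pi_1)Y\|$. Then $|{\rm tr}\,Y|\le\sqrt n\,e$. Since $X\succeq0$,

$$\|Y\|\le2n+\sqrt n\,e,\qquad \langle f_i,Y\rangle\ge-2(1+e/\sqrt n)\quad\text{for all } i.$$

We have the telescoping identity

$$f_0^+=f_{t_*}^++2\sum_{t=1}^{t_*}p_t-\sum_{t=1}^{t_*}(f_{t-1}^-+f_t^-).$$

Because $\tilde p_t\in E_1$, also $|\langle\sum_{t=1}^{t_*}p_t,Y\rangle|\le\sqrt T(e+\eta\|Y\|)$. Consequently,

$$\langle Q,Y\rangle\le C\sqrt n+C\sqrt T\,e.$$

Both assertions follow from $e^2\le\langle Y,MY\rangle$, $e^2\le2\|AY\|^2$ and $T\le\sqrt n$. $\square$

We first study an auxiliary *player*, who makes $K$ *spectral queries*. The $j$th query is a vector $u_j\in\mathcal H$, and its answer is $(\Pi_1u_j,\dots,\Pi_Ju_j)$. Put

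$$V_k={\rm span}\{\Pi_lu_j:\ 1\le l\le J,\ j\le k\}.$$

At time $k$, that is, after $k$ answers, the sites of depth at most $50k$ are *seen*. The player is given their vectors $a_i$ and all links between two seen layers. Let $\mathcal E_k$ be the span of these links. We may assume that $u_{k+1}\notin V_k+\mathcal E_k$, since the player can answer any other query unaided.

We repeatedly use the following invariance. After adaptive spectral queries, a uniformly random decomposition remains uniformly random on the orthogonal complement of all known components. Indeed, an orthogonal operator that fixes those components preserves the whole history.

Let $P_{\rm b}$ project onto $\mathcal H\ominus\Omega\mathcal F$. Almost surely,

$$P_{\rm b}u_j\notin P_{\rm b}V_{j-1},\qquad \dim P_{\rm b}V_j=Jj\qquad(j\le K). \tag{3.2}$$

To see this, condition on the $a_i$, the decomposition, the player's random bits and the links given at time $j-1$. Then $V_j$ is fixed. The remaining links have a density on the orthonormal frames in $E_1\ominus\mathcal E_{j-1}$ and $E_J\ominus\mathcal E_{j-1}$, so their span almost surely meets $V_j+\mathcal E_{j-1}$ trivially. This gives the first assertion. The second follows from it and invariance.

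## 4. What Spectral Queries Reveal

For a site $i=(t,\pm)$ put

$$w_i=(g_{t+1}\pm h_{t-1})/\sqrt2 .$$

This unit vector is a combination, with coefficients $\pm\frac12$, of the four $f$'s in the adjacent layers. We call these four sites the *neighbors* of $i$.

While $i$ is fixed, write $f=f_i$, $w=w_i$, $p=(w-f)/\sqrt2$ and $q=(w+f)/\sqrt2$. The vector $p$ is a combination of $p_t,p_{t+1}$, and $q$ is a combination of $q_t,q_{t+1}$. Hence $\tilde p\in E_1$ and $\tilde q\in E_J$. Put

$$\mathcal F'=\mathcal F\ominus{\rm span}\{f,w\},\qquad \mathcal N=\mathcal H\ominus\Omega\mathcal F',\qquad V'_j=P_{\mathcal N}V_j .$$

The space $\mathcal F'$ is determined by the $a_j$ with $j\ne i$, and $\mathcal N$ is invariant under every $\Pi_l$. Let $u'_j$ be the normalized projection of $u_j$ onto $\mathcal N\ominus V'_{j-1}$. It is well defined by (3.2). Let $\mathcal A_{k,i}$ be the event

$$\|\Omega-I\|\le\eta,\qquad \|P_{V'_k}\tilde p\|\le\gamma/\sqrt n,\qquad \|P_{V'_k}\tilde q\|\le\gamma/\sqrt n .$$

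**Proposition 4.1.** *Let $k<K$, and let $i$ be unseen at time $k$. Let $P$ be an orthogonal projection in $\mathcal H$, of rank at least $N/(6J)$, chosen by the player at time $k$. The probability that $\mathcal A_{k,i}$ holds and one of the following fails is at most $C/N$:*

(a) $\sum_{j\le k+1}\langle\tilde f,u'_j\rangle^2\le(\theta/4)^2$;

(b) ${\rm dist}(u'_{k+1},\,V'_k+{\rm span}\{\tilde p,\tilde q\})\ge\Lambda^{-2}$;

(c) $\|Pf_i\|^2\ge c_1/J$ *and* $\sum_{j\ne i}\langle Pf_i,f_j\rangle^2\le1/n$.

*Proof.* **Step 1: a reference measure.** Let $\Xi$ consist of the $a_j$ with $j\ne i$, the restriction of $\Omega$ to $\mathcal F'$, and the player's random bits. It determines $w$, $\mathcal N$ and all side information given up to time $k$. Conditionally on $\Xi$, the vector $a_i$ has its prior. By the *history* we mean $\Xi$ and the first $k$ answers. Write $V'=V_k'$.

Given $\Xi$ and $a_i$, the pair $(\tilde p,\tilde q)$ has a positive density $\chi$ with respect to the uniform law on orthonormal pairs in $\mathcal N$. The definition of $\Omega$ implies that, for orthogonal $U$ on $\mathcal N$,

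$$|\ln\chi(U\tilde p,U\tilde q)-\ln\chi(\tilde p,\tilde q)|\le\Lambda\|U-I\|. \tag{4.1}$$

Define $\mathbb P_0$ as follows. Keep the law of $(\Xi,a_i)$, draw the decomposition of $\mathcal N$ uniformly with the same dimensions, and then draw $\tilde p$ and $\tilde q$ uniformly from the unit spheres of $E_1\cap\mathcal N$ and $E_J\cap\mathcal N$. For these variables, $d\mathbb P/d\mathbb P_0=\chi$.

Under $\mathbb P_0$, conditionally on the history, $a_i$ still has its prior. The conditional law of $(\tilde p,\tilde q)$ is invariant under orthogonal transformations of $\mathcal N\ominus V'$.

**Step 2: proof of (b).** Condition on the history and $a_i$. Choose at least $N/2$ orthonormal vectors $e_b$ in $\mathcal N$, orthogonal to $V'$ and to $u'_{k+1}$. Put

$$u^{(b)}=\cos(1/\Lambda)\,u'_{k+1}+\sin(1/\Lambda)\,e_b.$$

By (4.1) and invariance, the inequality in (b) fails for each $u^{(b)}$ with at least $1/e$ times the probability that it fails for $u'_{k+1}$.

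It cannot fail for three of the $u^{(b)}$ at once. Such a triple has least singular value at least $\sin(1/\Lambda)$. Projecting off $V'$ would put all three within $\Lambda^{-2}$ of a plane, which is impossible. Hence (b) fails with probability at most $4e/N$.

**Step 3: the likelihood ratio.** Let $B$ be the $Jk\times2$ coordinate matrix of $(P_{V'}\tilde p,P_{V'}\tilde q)$. Let $\bar\chi(B)$ be the average of $\chi$ over all orthonormal pairs with this projection. For a uniform pair, $B$ has density

$$\phi(B)=c_\phi\det(I-B^TB)^{(\dim\mathcal N-Jk-3)/2},\qquad c_\phi\ge4^{-Jk},$$

and $\int\bar\chi\phi=1$.

Suppose that $B$ has Frobenius norm at most $\frac14$, and that $B'$ is within $1/\Lambda$ of $B$. Write the pairs above $B$ as $B+\Theta(I-B^TB)^{1/2}$, where $\Theta$ is a uniform orthonormal pair in $\mathcal N\ominus V'$, and use the same $\Theta$ for $B'$. Corresponding pairs differ by a rotation within $C/\Lambda$ of the identity. Thus (4.1) gives $\bar\chi(B')\ge c\bar\chi(B)$. Also $\phi(B')\ge c\phi(B)$. Integration over $B'$ yields

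$$\bar\chi(B)\le n^{CR}\det(I-B^TB)^{-N/2}. \tag{4.2}$$

Under $\mathbb P_0$, given the history, $\xi=P_{V'}\tilde q$ lies in the $k$-dimensional space $V'\cap E_J$. Its density there is at most $n^{Ck}(1-\|\xi\|^2)^{(d-k-2)/2}$, where $d=\dim(E_J\cap\mathcal N)\ge N/J-R$. The same holds independently for $P_{V'}\tilde p$ in $V'\cap E_1$.

Let $\mathcal C$ be the following event, determined by the history and $a_i$:

- $p$ and $q$ are within $\eta$ of $\mathcal N$;
- $P_{V'}p$ and $P_{V'}q$ have norms at most $2\gamma/\sqrt n$;
- these two projections are within $\eta$ of $V'\cap E_1$ and $V'\cap E_J$, respectively.

The event $\mathcal A_{k,i}$ implies $\mathcal C$ and $\|\tilde p-p\|,\|\tilde q-q\|\le\eta$. Multiply (4.2) by the two densities and integrate, using $N\|\xi\|^4\le1$ and $R\|\xi\|^2\le1$. For every event $\mathcal B$ determined by the history and $a_i$, we get

$$\mathbb P(\mathcal A_{k,i}\cap\mathcal B)\le n^{CR}\,\mathbb E_{\mathbb P_0}\!\left[1_{\mathcal B\cap\mathcal C}\,e^{\Gamma}\right],\qquad \Gamma:=\frac N2\Big(1-\frac1J\Big)\big(\|P_{V'}p\|^2+\|P_{V'}q\|^2\big). \tag{4.3}$$

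On $\mathcal C$ we have $\Gamma\le4\gamma^2n$. By Lemma 2.2, the first inequality in (c) therefore fails on $\mathcal A_{k,i}$ with probability at most

$$n^{CR}e^{4\gamma^2n-cn/J}\le1/N,$$

provided that $c_2$ is small.

**Step 4: absorbing $e^\Gamma$ into a Gaussian shift.** Write $u'_j=\sum_l\sqrt{\rho_{jl}}X_{jl}$ with unit vectors $X_{jl}\in E_l$. Under $\mathbb P_0$, the vector $\rho_j$ is independent of the past. Each $\rho_{jl}$ is the squared length of a projection of a uniform unit vector in dimension at least $N/2$, and its mean is $1/J+O(R/N)$. By (F1),

$$\mathbb E_{\mathbb P_0}e^{n\Delta}\le C^k,\qquad \Delta:=\sum_{j\le k}\big(|\rho_{j1}-1/J|+|\rho_{jJ}-1/J|\big).$$

Apply to $(X_{j1},\dots,X_{jJ})$ an orthogonal matrix, depending only on $\rho_j$, whose first row is $(\sqrt{\rho_{jl}})_l$. The result is $u'_j$ followed by $J-1$ vectors that form a uniform orthonormal frame in $\mathcal N\ominus(V'_{j-1}+\mathbb Ru'_j)$. List these additional vectors, over all $j\le k$, as $v_1,v_2,\dots$.

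On $\mathcal C$ we have $\langle q,u'_j\rangle=\sqrt{\rho_{jJ}}\langle q,X_{jJ}\rangle+O(\eta)$, and similarly for $p$. The $u'_j$ and $v_b$ form an orthonormal basis of $V'$. It follows that

$$\Gamma\le\frac N2\sum_b\big(\langle f,v_b\rangle^2+\langle w,v_b\rangle^2\big)+n\Delta+C. \tag{4.4}$$

Generate the $v_b$ successively as $v_b=P_bz_b/\|P_bz_b\|$, with independent standard Gaussian vectors $z_b\in\mathcal H$. Here $P_b$ is a projection determined by $\Xi$, the $\rho$'s and the earlier $v$'s. Its kernel lies in $\mathcal N^\perp\oplus V'$ and has dimension at most $R$. Let $\mathcal G$ be the event that, for all $b$,

$$\big|\|P_bz_b\|-\sqrt N\big|\le4,\qquad \|(I-P_b)z_b\|\le2\sqrt R .$$

Conditionally on the history and $a_i$, these lengths keep their independent chi distributions. Thus $\mathcal G$ has conditional probability at least $2^{-R}$, and we may insert $2^R1_{\mathcal G}$ in (4.3).

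On $\mathcal C\cap\mathcal G$, put $x_b=\sqrt N\langle f,v_b\rangle$. Since $\|(I-P_b)f\|\le C/\sqrt n$, we have

$$|\langle f,z_b\rangle-x_b|\le C\sqrt{R/n},\qquad \sum_b|x_b|\le C\sqrt{Rn}.$$

If $\mu_b$ is the integer nearest to $x_b$, then

$$\tfrac12\sum_bx_b^2\le\sum_b\big(\mu_b\langle f,z_b\rangle-\tfrac12\mu_b^2\big)+CR .$$

Treat $w$ in the same way, with integers $\mu'_b$. The vectors $\mu,\mu'$ have norms at most $C\gamma\sqrt n$, so they have at most $n^{CR}$ possible values. Summing over these values, we obtain from (4.3) and (4.4)

$$\mathbb P(\mathcal A_{k,i}\cap\mathcal B)\le n^{CR}\max_{\mu,\mu'}\mathbb P_{\mu,\mu'}(\mathcal B\cap\mathcal G). \tag{4.5}$$

Under the probability measure $\mathbb P_{\mu,\mu'}$, the law of $(\Xi,a_i)$ is unchanged and the law of the $\rho$'s is reweighted by $e^{n\Delta}$. Given these variables, the $z_b$ are independent Gaussians with identity covariance and means $\mu_bf+\mu'_bw$. The history is the same function of $(\Xi,\rho,z)$ as before.

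**Step 5: proof of (a) and the rest of (c).** Fix $\mu,\mu'$ and put $Z=\sum_b\mu_bz_b$. Since $f$ and $w$ are orthonormal, the law of $a_i$ given $(\Xi,\rho,z)$ under $\mathbb P_{\mu,\mu'}$ is its prior reweighted by $e^{\langle Z,f\rangle}$. By (F2), with probability at least $1-e^{-n}$,

$$\|Z\|_{\rm op}\le\|\mu\|^2+\|\mu\|\|\mu'\|+C\|\mu\|\sqrt n\le C\gamma n.$$

Apply Lemma 2.3 with $\vartheta=C\gamma$ and $s=C'R\ln n$. The constant $C'$ is large enough that the exceptional probability in (4.5) is at most $1/N$. Note that $s\le Cc_3\sqrt n/J$.

First take $U={\rm span}\{u'_1,\dots,u'_{k+1}\}$. This space is orthogonal to every $v_b$. On $\mathcal G$, therefore, $\|P_UZ\|\le2R\|\mu\|$, and (2.6) gives

$$\|P_Uf\|\le C\big(\gamma^2/\sqrt n+s/n\big)\le\theta/8$$

by the choice of $c_2$ and $c_3$. Since $\|\tilde f-f\|\le\eta$, this proves (a).

Next take $U={\rm span}\{Pf_j:j\ne i\}$, which is determined by the history. Using $\|Z\|\le\sqrt n\|Z\|_{\rm op}$ in (2.6) gives $\|P_Uf\|\le n^{-1/2}$. This implies the second inequality in (c). $\square$

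**Proposition 4.2.** *Suppose that at each time $k<K$ the player chooses at most two projections as in Proposition 4.1. With probability at least $1-1/(4n)$, the event $\mathcal A_{k,i}$ holds for every $k\le K$ and every site $i$ unseen at time $k$, and (c) holds for all such sites and all chosen projections.*

*Proof.* By (3.2), there is a vector $\bar u_j$, equal to a positive multiple of $u_j$ plus an element of $V_{j-1}$, such that $b_j=P_{\rm b}\bar u_j$ is a unit vector orthogonal to $P_{\rm b}V_{j-1}$. The vectors $\Pi_lb_j$ are mutually orthogonal.

Discard the exceptional events in (3.1) and Proposition 4.1. Also discard the event that $\|\Pi_lb_j\|^2<1/(2J)$ for some $l,j$. By invariance and (F1), the latter has probability at most $JKe^{-cN/J^2}$. The total discarded probability is at most $CKm/N\le1/(4n)$.

Put $c_{ij}=\langle\tilde f_i,\bar u_j\rangle$. We prove by induction on $k$ that

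$$\sum_{j\le k}c_{ij}^2\le\theta^2\qquad\text{for all sites } i \text{ of depth at least }50k. \tag{4.6}$$

The case $k=0$ is trivial. Assume (4.6), and let $i$ have depth greater than $50k$. Let $y_{ij}$ be the projection of $\bar u_j$ onto ${\rm span}\{\tilde f_i,\tilde w_i\}$. Applying (4.6) to $i$ and its neighbors gives

$$\sum_{j\le k}\|y_{ij}\|^2\le9\theta^2,\qquad \sum_{j\le k}\langle\tilde q,\bar u_j\rangle^2\le\tfrac92\theta^2 .$$

A unit vector in $V'_k\cap E_J$ has the form $\sum_j\alpha_j(\Pi_Jb_j+\langle\tilde q,\bar u_j\rangle\tilde q)$ with $\sum_j\alpha_j^2\le2J$. Hence

$$\|P_{V'_k}\tilde q\|\le3\sqrt J\,\theta=\gamma/\sqrt n.$$

The same holds for $\tilde p$. Thus (4.6) implies $\mathcal A_{k,i}$, and for $k<K$ it implies (a)–(c).

For $j\le k+1$ we have

$$\nu_ju'_j=b_j+(I-P_{V'_{j-1}})y_{ij},\qquad \tfrac12\|y_{ij}\|\le\nu_j\le1+\|y_{ij}\|,$$

where $\nu_j$ is the norm of the right-hand side. Taking the inner product with $\tilde f_i$ and using $\mathcal A_{k,i}$ gives

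$$|c_{ij}|\le(1+\|y_{ij}\|)\,|\langle\tilde f_i,u'_j\rangle|+\frac{\gamma^2}{n}\|y_{ij}\|. \tag{4.7}$$

The distance in (b) equals $1/\nu_{k+1}$, so $\|y_{i,k+1}\|\le2\Lambda^2$.

Let $e(d)$ be the maximum of $|c_{i,k+1}|$ over sites of depth at least $d$. Then $e(50k+1)\le2\Lambda^2$, and (4.7) and (a) give

$$e(d+1)\le\theta/4+3n^{-1/2}e(d),\qquad d\ge50k+1.$$

Hence $e(50k+49)\le\theta/2+2n^{20}(3n^{-1/2})^{48}\le\theta$.

For a site of depth at least $50(k+1)$ we now have $\sum_{j\le k+1}\|y_{ij}\|^2\le18\theta^2$. A second use of (4.7) and (a) gives

$$\Big(\sum_{j\le k+1}c_{ij}^2\Big)^{1/2}\le(1+5\theta)\frac\theta4+\frac{5\gamma^2\theta}n\le\theta .$$

This completes the induction. $\square$

## 5. Solving Newton Systems by Spectral Queries

At time $k$ the player knows $M$ on the invariant subspace

$$\mathcal K=\mathcal H^\perp+V_k+\mathcal E_k.$$

Put $E'_l=E_l\cap\mathcal K^\perp$. Its dimension $d_l$ is known and is at least $N/(2J)$. We first show that a sufficiently large subspace chosen by the player cannot be almost orthogonal to a vector in a given sum of these spaces.

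**Proposition 5.1.** *Suppose that at each time $k<K$ the player chooses at most two pairs $(\mathcal L,\mathcal I)$. Here $\mathcal L\subseteq\mathcal K^\perp$ is a subspace, $\mathcal I\subseteq\{1,\dots,J\}$ does not contain both $1$ and $J$, and $E'=\bigoplus_{l\in\mathcal I}E'_l$ satisfies*

$$\dim\mathcal L\ge\dim E'+N/(5J).$$

*With probability at least $1-1/(2n)$, all the events $\mathcal A_{k,i}$ of Proposition 4.2 hold, and every chosen pair satisfies*

$$\|x\|\le CJ^{3/2}\|P_{\mathcal L}x\|\qquad(x\in E'). \tag{5.1}$$

*Proof.* Let $P$ project onto the vectors in $\mathcal L$ orthogonal to all seen $f_i$. Its rank is at least $N/(6J)$, so Proposition 4.2 applies. By (c), the Gram matrix of the $Pf_i$, over unseen $i$, has diagonal entries at least $c_1/J$. Its off-diagonal part has norm at most $\sqrt{m/n}$. Its least eigenvalue is therefore at least $c_1/(2J)$.

Put $\mathcal K^+=\mathcal K+\Omega\mathcal F$. Every $x\in E'$ can be written as

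$$x=x_0+P_{\mathcal K^\perp}y,\qquad x_0\in E'\ominus\mathcal K^+,$$

where $y$ is a combination of link vectors not yet given to the player. By the assumption on $\mathcal I$, it uses only $\tilde p_t$'s or only $\tilde q_t$'s. Each of these links has an unseen end. Thus at least half of $\|y\|^2$ lies on unseen sites in the basis $(\tilde f_i)$. It follows that

$$\|P_{\mathcal L}y\|\ge\|Py\|\ge(c/\sqrt J-\eta)\|y\|. \tag{5.2}$$

Now condition on the $a_i$, on $\Omega$ and on the player's information. The space $E'\ominus\mathcal K^+$ is uniformly distributed in $(\mathcal K^+)^\perp$, so it can be represented as the range of a Gaussian matrix. The dimension of $\mathcal L_0=\mathcal L\ominus\mathcal K^+$ exceeds its dimension by at least $N/(6J)$. Apply (F2) to that matrix and to its projection onto $\mathcal L_0$. Except with probability $Ce^{-cN/J^2}$, we obtain for all $x\in E'$

$$\|x_0\|\le CJ\|P_{\mathcal L_0}x_0\|=CJ\|P_{\mathcal L_0}x\|\le CJ\|P_{\mathcal L}x\|.$$

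Since $P_{\mathcal L}y=P_{\mathcal L}(x-x_0)$, inequality (5.2) gives (5.1). A union bound over the times completes the proof. $\square$

The following procedure solves $(D+M)x=r$ for a known self-adjoint $D\succ0$. It is the Douglas–Rachford iteration [13], applied after deflation and with a parameter chosen by counting eigenvalues.

**Algorithm 5.1.**

Step 1. Eliminate the component of $x$ in $\mathcal K$. This gives a system $(D'+M)x'=r'$ on $\mathcal K^\perp$, where $r'$ and the Schur complement $D'\succ0$ are known. Keep $\mathcal K$ fixed in the remaining steps.

Step 2. For $1\le l\le J$, put $n_l=d_1+\dots+d_{l-1}+\lfloor d_l/2\rfloor$. Choose the largest $l$ for which the $n_l$th smallest eigenvalue of $D'$ is at most $\lambda_l$. Take $l=0$ if there is none.

Step 3. Put $\omega=2^{-l}$ and $G=D'(D'+\omega I)^{-1}$, and define $\mathcal T$ on $\mathcal K^\perp$ as in Lemma 2.1. Starting from $z=0$, iterate

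$$z\leftarrow z-\mathcal Tz+(D'+\omega I)^{-1}r' .$$

Step 4. Put $x'=\omega(\omega I+M)^{-1}z$ and recover the eliminated component.

Each iteration needs at most one spectral query.

**Proposition 5.2.** *Fix a constant $C_0$. Algorithm 5.1 determines at most two pairs as in Proposition 5.1. If they satisfy (5.1) and $\|D\|\le e^{C_0L}$, it reaches relative error $e^{-C_0L}$ with $O(L^4)$ spectral queries.*

*Proof.* Let $\mathcal L_+$ and $\mathcal L_-$ be the spectral subspaces of $D'$ for $(\omega,\infty)$ and $(0,2\omega]$. Put

$$E_+=\bigoplus_{j>l+1}E'_j,\qquad E_-=\bigoplus_{j<l}E'_j .$$

If $l<J$, fewer than $n_{l+1}$ eigenvalues of $D'$ are at most $\omega=\lambda_{l+1}$. If $l>0$, at least $n_l$ eigenvalues are at most $2\omega=\lambda_l$. Hence

$$\dim\mathcal L_\pm\ge\dim E_\pm+N/(5J)\qquad\text{whenever } E_\pm\ne\{0\}.$$

The first sum omits $j=1$ and the second omits $j=J$. These are the required pairs.

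Take any $z\in\mathcal K^\perp$, write $z=x+y$ as in Lemma 2.1, and put $e^2=\langle z,\mathcal Tz\rangle$. Here $y=Mx/\omega$. We have $M\succeq\omega I$ on the complement of $E_+$, and $M\preceq2\omega I$ on the complement of $E_-$. The last term in (2.4) therefore gives

$$\|x-P_{E_+}x\|^2\le e^2,\qquad \|y-P_{E_-}y\|^2\le2e^2 .$$

Since $G\succeq\frac12P_{\mathcal L_+}$ and $I-G\succeq\frac13P_{\mathcal L_-}$, the other two terms give

$$\|P_{\mathcal L_+}x\|^2\le2e^2,\qquad \|P_{\mathcal L_-}y\|^2\le3e^2 .$$

Applying (5.1) to $P_{E_+}x$ and $P_{E_-}y$ yields $\|z\|\le CJ^{3/2}e$. By (2.4),

$$\|z-\mathcal Tz\|^2\le\|z\|^2-\langle z,\mathcal Tz\rangle\le(1-c/J^3)\|z\|^2 .$$

Thus Step 3 is a contraction. Its fixed point is $(I+M/\omega)x'$, where $x'$ solves the reduced system. This change of variable and the recovery in Step 4 magnify relative errors by at most $e^{O(L)}$, because $\|D\|\le e^{C_0L}$ and $\omega,\lambda_J\ge2^{-J}$. Therefore $O(J^3L)=O(L^4)$ iterations suffice. $\square$

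## 6. Lower and Upper Bounds

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $\varepsilon,\delta\in(0,\frac12]$, and put*

$$\nu=\min\{n,\lfloor1/\varepsilon\rfloor\},\qquad L=\ln(n/\delta).$$

*Suppose that $1\le k\le c\sqrt\nu/L^7$. Then there is a distribution of problems (1.2), with $M=M^*$, $\varepsilon I\preceq M\preceq I$ and $\|Q\|=1$, such that every black-box Newton method making at most $k$ queries satisfies*

$$\Phi(\hat X)-\min_{X\succeq0}\Phi\ \ge\ (1-L^{-2})\Big(\Phi(I)-\min_{X\succeq0}\Phi\Big)$$

*with probability at least $1-1/\nu$.*

*Proof.* For small $c$, the hypothesis implies that $\nu$ is large and $L^7\le\sqrt\nu$. First suppose that $\nu=n$. Use Construction 3.1 with $J=\lceil\log_2n\rceil$, so that $\lambda_J\ge1/n\ge\varepsilon$.

The player knows $Q$ at time zero and runs the given method. A product with $M$ costs at most one spectral query.

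For a system (2.1), the player replaces $G$ by $(1-2\delta')G+\delta'I$, where $\delta'=e^{-CL}$. By Lemma 2.1, this changes the solution by relative amount at most $2n\delta'$. The new system is equivalent to one with operator $D+M$, where $0\prec D\preceq I/\delta'$. The player applies Algorithm 5.1 for a prescribed $O(L^4)$ iterations, obtains $\hat x$, and returns

$$\hat x+\delta\|\hat x\|d^{-1/2}z,$$

where $d=\dim\mathcal S$ and $z$ is a fresh standard Gaussian vector.

On the event of Proposition 5.1, the constants can be chosen so that $\|\hat x-x\|\le\delta n^{-5}\|x\|$ for every system. The returned Gaussian law is then within $n^{-3}$ in total variation of that of a $\delta$-answer. Couple the real and simulated runs one answer at a time. With probability at least $1-1/(2n)-kn^{-3}\ge1-1/n$, the event of Proposition 5.1 holds and both runs have the same output $\hat X$.

Finally, the player queries the traceless part of $Y=\hat X-I$, unless its answer is already known. At most $CkL^4+1\le K$ spectral queries have been made. Add arbitrary queries to reach exactly $K$.

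The site $i=(t_*,+)$ is still unseen. For this site,

$$P_{\mathcal H}Y\in V_K+\mathcal E_K\subseteq V'_K\oplus\Omega\mathcal F'.$$

Hence $\mathcal A_{K,i}$ gives $|\langle f_{t_*}^+,Y\rangle|\le(\gamma/\sqrt n+\eta)\|Y\|$. By Proposition 3.1,

$$\Phi(\hat X)\ge-C\sqrt n,\qquad \min_{X\succeq0}\Phi\le-\frac n{5T}\le-c\sqrt n\,L^3 . \tag{6.1}$$

Since $\Phi(I)=0$ and $L$ is large, the assertion follows.

If $\nu<n$, carry out the construction on the leading block of order $\nu$, with $J=\lceil\log_2\nu\rceil$ and the same $L$. Let $M$ act as the identity on the orthogonal complement of that block. This complement is included in $\mathcal K$ and eliminated in Step 1 of Algorithm 5.1. The minimum of $\Phi$ is unchanged, and $\Phi(\hat X)$ is at least the objective value of the leading block of $\hat X$. The same proof applies. $\square$

**Corollary 6.1.** *For the distribution and methods in Theorem 6.1, with probability at least $1-1/\nu$ there is no $S\succeq0$ such that*

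$$\langle\hat X,S\rangle\le1,\qquad \|S-F(\hat X)\|^2\le\varepsilon.$$

*Proof.* By strong convexity, such an $S$ would give

$$\Phi(\hat X)-\min_{X\succeq0}\Phi\le\langle\hat X,S\rangle+\frac{\|S-F(\hat X)\|^2}{2\varepsilon}\le\frac32.$$

This contradicts (6.1), with $\nu$ in place of $n$. $\square$

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\delta\in(0,\frac12]$, $L=\ln(n/\delta)$ and $1\le k\le c\sqrt n/L^7$. There is a distribution of programs (2.2) with $\|Q\|=1$, ${\rm tr}\,Q=0$ and optimal value $v_*>0$, whose feasible matrices all have trace $n$, such that the following holds. For every black-box regularization Newton method making at most $k$ queries, with probability at least $1-1/n$,*

$$\|A(\hat X-I)\|>1\qquad\text{or}\qquad\langle Q,\hat X\rangle\le L^{-2}v_* .$$

*Proof.* Use Construction 3.1 with $J=\lceil\log_2(n/\delta)\rceil$. Then $\ker A=E_J\subseteq\mathcal H$ and $\lambda_J\le2\delta/n$. A product with $A=A^*$ costs at most one spectral query.

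In (2.3), replace $V$ by $V+\delta'I$, where $\delta'=e^{-CL}$. This changes the solution by relative amount at most $\delta'$. By the Woodbury identity, the new solution is $y=r-Ax$, where

$$(D+M)x=Ar,\qquad D=(V+\delta'I)^{-1}-\lambda_JI .$$

The bound $V\preceq\delta^{-1}I$ ensures that $0\prec D\preceq I/\delta'$. Moreover, $\|x\|\le2\|r\|/\delta$ and $\|y\|\ge\delta\|r\|/3$. Thus Proposition 5.2 gives $y$ to relative accuracy $\delta n^{-5}$ with $O(L^4)$ spectral queries.

The coupling and the final query are as in the proof of Theorem 6.1. Proposition 3.1 gives $v_*\ge c\sqrt n\,L^3$. It also gives $\langle Q,\hat X\rangle\le C\sqrt n$ whenever $\|A(\hat X-I)\|\le1$. $\square$

**Remark.** (i) The matching upper bounds for (1.2) are classical. To reduce the gap to a fraction $\tau\le\frac12$ of its initial value, the accelerated projected gradient method uses $O(\varepsilon^{-1/2}\ln(1/\tau))$ products [5].

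Alternatively, add the redundant constraint $X\preceq2\rho I$ with $\rho=2/\varepsilon$. Apply the short-step method of [15] with the barrier $-\ln\det X-\ln\det(2\rho I-X)$, starting at its center $\rho I$. This uses $O(\sqrt n\ln(n/(\varepsilon\tau)))$ products and systems (2.1). Along the path, all local norms are within a polynomial factor in $n/(\varepsilon\tau)$ of the Frobenius norm, so $\delta\le(\varepsilon\tau/n)^C$ is sufficient accuracy.

(ii) For programs (2.2) whose feasible matrices have trace $n$, apply the same barrier method, with a polynomially large $\rho$, to

$$\tfrac12\|A(X-I)\|^2+\tfrac\lambda2\|X-I\|^2-t\langle Q,X-I\rangle,\qquad t=\frac{\tau^3}{8n^2},\quad\lambda=\frac{t\tau}{n^2}.$$

Minimization over $X\succeq0$ to accuracy $t\tau/2$ gives $\|A(X-I)\|\le\tau$ and $\langle Q,X\rangle\ge v_*-\tau$. For $\delta\le(\tau/n)^C$, the Newton systems reduce to (2.3) by the Woodbury identity. Thus $O(\sqrt n\ln(n/\tau))$ queries suffice, and Theorem 6.2 is also sharp up to logarithms.

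(iii) The regularization in (2.3) is used in the proof. The hard operator $A$ is rank deficient, and its smallest positive singular value is of order $\sqrt{\delta/n}$. In contrast, the operator $M$ in Theorem 6.1 has condition number at most $\nu$, and its Newton systems need no further regularization.

## 7. Conclusions

For regularized semidefinite complementarity problems with a self-adjoint affine mapping, we have determined the randomized complexity in the model of Definition 2.1 up to logarithmic factors, once $\delta$ is a sufficiently small inverse polynomial in $n/\varepsilon$. It is $\min\{\sqrt n,\varepsilon^{-1/2}\}$. When $\varepsilon\ge1/n$, Newton systems improve the worst-case query count of first-order methods by at most logarithmic factors. When $\varepsilon\le1/n$, the interior point bound is nearly optimal. The latter conclusion also holds for linear semidefinite programming in the regularized model of Definition 2.2.

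Several cases are left open by this proof. It does not treat exact solves, scalings that are not self-adjoint, or unregularized normal equations. It also uses the continuum of nearly orthogonal extreme rays of the semidefinite cone, and so does not give the same bound for the nonnegative orthant.

## References

1. S. Aida and D. Stroock, Moment estimates derived from Poincaré and logarithmic Sobolev inequalities, *Mathematical Research Letters*, 1 (1994), 75–86.
2. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry*, 2 (2018), 140–178.
3. Y. Arjevani, O. Shamir, and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Mathematical Programming*, 178 (2019), 327–360.
4. D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, Cham, 2014.
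5. A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.
6. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, The gradient complexity of linear regression, in *Proceedings of the 33rd Conference on Learning Theory*, 2020.
7. X. Chen and P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, *Mathematical Programming*, 95 (2003), 431–474.
8. K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, pp. 317–366, 2001.
9. M. Dereziński, E.N. Epperly, and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
10. A. Deza, E. Nematollahi, and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming*, 113 (2008), 1–14.
11. F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM Journal on Control and Optimization*, 37 (1999), 1150–1161.
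12. M. Kojima, S. Shindoh, and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, *SIAM Journal on Optimization*, 7 (1997), 86–125.
13. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM Journal on Numerical Analysis*, 16 (1979), 964–979.
14. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
15. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
16. O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.
17. M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, in *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.
18. D. Sun, A regularization Newton method for solving nonlinear complementarity problems, *Applied Mathematics and Optimization*, 40 (1999), 315–339.
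19. M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research*, 62 (1996), 233–252.
20. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems 29*, 2016.
21. X.-Y. Zhao, D. Sun, and K.-C. Toh, A Newton-CG augmented Lagrangian method for semidefinite programming, *SIAM Journal on Optimization*, 20 (2010), 1737–1765.
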